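\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ui}{{(i)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\OFP}{\mathit{OFP}}
\newcommand{\WOFP}{\mathit{WOFP}}

\begin{document}

\title{A Short Proof of the Sorting Theorem for Stochastic Service Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cloud services with fluctuating demands must be divided among datacenters of fixed capacities. For independent normal demands, Shabtai, Raz and Shavitt showed that the optimal fractional division is sorted: services with a lower variance to mean ratio go to smaller datacenters. We give a short proof. For two datacenters, one refilling step handles their three cost functions together, with no analysis of the cost surface. The inequality behind this step also gives their theorem for a general class of symmetric costs with a continuous ``valley''. For any number of datacenters, we prove that every optimum is sorted when the variances are positive and the total capacity is at least the total mean (strictly larger, for the worst overflow probability).
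\end{abstract}

\section{Introduction}

A provider that runs several datacenters has to place each service before it knows how much the service will consume. When the demand in a datacenter exceeds its capacity, the provider pays a penalty. Depending on the contract, it may wish to minimize the expected amount of overflow (SP-MED), the worst overflow probability of a datacenter (SP-MWOP), or the probability that any datacenter overflows (SP-MOP).

Shabtai, Raz and Shavitt \cite{SRS15} found that for independent normal demands these three problems have the same kind of fractional optimum. One orders the datacenters, or \emph{bins}, by capacity, orders the services by their variance to mean ratio (VMR), and gives consecutive segments of the list to consecutive bins. We call this the \emph{sorting theorem}. It is Theorem~1 of \cite{SRS15} for two bins and Theorem~2 for $k$ bins.

Their proof has three parts. The first describes the feasible means and variances of a bin as a polygon. The second moves a point of the polygon to its boundary, assuming that the cost surface has a symmetry, a valley and a saddle point. The third, and longest, verifies these assumptions for each cost function separately. It uses second derivatives and, for SP-MOP, Lagrange multipliers and the log-concavity of the normal distribution function.

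We simplify this in two places. First, one knapsack inequality replaces the polygon, and it also decides which bin gets the low risk services. Second, for the three cost functions we do not look for a valley at all. Given an unsorted solution with two bins, we refill the smaller bin in VMR order until it is exactly as safe as the safer of the two old bins. When the total capacity is at least the total mean, the result is at least as good \emph{for all three costs at once}. The comparison comes down to factoring a quadratic.

The theorem of \cite{SRS15} also covers every other cost whose surface has the assumed shape, with the valley a continuous curve. We prove this too. That argument keeps their idea of using the valley, but it becomes a comparison of two functions of one variable.

Our conclusion is that \emph{every} optimum is sorted, up to renaming bins of equal capacity. We assume positive variances and a total capacity of at least the total mean, strictly larger for SP-MWOP. With zero variances, or with equality for SP-MWOP, unsorted optima can exist. Appendix~\ref{app:boundary} shows that the three problems still have \emph{some} sorted optimum in these cases. No result of \cite{SRS15} is used in the proofs.

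\section{Related work}

Kleinberg, Rabani and Tardos \cite{KRT00} and Goel and Indyk \cite{GI99} studied the packing of random items under a bound on the overflow probability. Wang, Meng and Zhang \cite{WMZ11} applied the normal model to virtual machines.

Apart from \cite{SRS15}, the closest work is that of Breitgand and Epstein \cite{BE12}. They fill identical bins in VMR order, each up to a common overflow probability, and show that this minimizes the number of bins in the fractional problem. Our refilling step is their filling rule. What we add is to read the target probability off the competing solution, and to show that this choice also handles unequal capacities, unequal probabilities and the expected overflow. Shabtai, Raz and Shavitt later published two proceedings papers on the problem \cite{SRS18a,SRS18b}. We did not have the full text of these, and our comparisons refer to \cite{SRS15}.

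Our other ingredients are classical. Lemma~\ref{lem:path} is Dantzig's greedy rule for the fractional knapsack problem \cite{D57}, proved by the argument of Neyman and Pearson \cite{NP33}. The gain from concentrating variance is the risk pooling effect \cite{E79}, which Cohen et al.\ \cite{CKMZ19} and Yan et al.\ \cite{Y22} exploit in stochastic bin packing. Chakravarty, Orlin and Rothblum \cite{COR85} give conditions under which a partitioning problem has a consecutive optimum, and relate them to the Neyman--Pearson lemma.

\section{The refilling principle: An outline of the proof}

Call the spare capacity of a bin, measured in its own standard deviations, its \emph{margin}. The margin determines the overflow probability. Take an unsorted solution for two bins, and let $\Delta$ be the larger of its two margins. Empty both bins, pour services into the smaller bin in increasing VMR order until its margin drops to $\Delta$, and put the rest in the other bin.

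This order uses up capacity as fast as possible per unit of variance. We are also filling the smaller bin, and stopping at the larger margin. For all three reasons the pouring stops early, and the refilled bin has less variance than \emph{either} old bin. The total variance is fixed, so the sum of the two standard deviations goes down.

Now view the refilled bin as a scaled down copy of the safer old bin. The second bin inherits all the spare capacity freed by the scaling, but its standard deviation grows by less than the amount removed. This is the source of the improvement in all three costs.

\section{Formal treatment}

There are $k$ bins with capacities $c_j>0$, and $n$ services with independent normal demands. Service $i$ has mean $\mu^\ui>0$, variance $V^\ui>0$ and VMR $V^\ui/\mu^\ui$. The totals are denoted by $c$, $\mu$ and $V$.

A \emph{fractional solution}, or simply a solution, puts a fraction $x_{ij}\ge0$ of service $i$ in bin $j$, with $\sum_j x_{ij}=1$. As in \cite{SRS15}, the demand in bin $j$ is then normal with mean $\mu_j=\sum_i x_{ij}\mu^\ui$ and variance $V_j=\sum_i x_{ij}V^\ui$. The standard deviation, spare capacity and margin of the bin are
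\[
\sigma_j=\sqrt{V_j},\qquad s_j=c_j-\mu_j,\qquad \Delta_j=s_j/\sigma_j .
\]
An empty bin has margin $+\infty$.

\begin{definition}
A solution is \emph{sorted} if the bins can be numbered so that $c_1\le\dots\le c_k$ and, whenever $j<j'$, no service present in bin $j$ has a larger VMR than a service present in bin $j'$.
\end{definition}

Services of equal VMR can be traded between bins, mean for mean, without changing any $\mu_j$ or $V_j$. Up to such trades, a sorted solution cuts the list of services, ordered by VMR, into $k$ consecutive segments. It then splits at most $k-1$ services.

\subsection{Which general cost functions are allowed?}
\label{sec:cost}

For two bins with $c_1\le c_2$, write $F(s,t)$ for the cost when bin~1 has spare capacity $s$ and standard deviation $t$. In the notation of \cite{SRS15}, this is $D\bigl((c_1-s)/\mu,\,t^2/V\bigr)$. Their four conditions read as follows.

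\begin{enumerate}
\item\label{it:pair} In an optimal solution for $k$ bins, every two bins divide their joint contents optimally.
\item\label{it:sym} The cost can be read from either bin: $F(s_1,\sigma_1)=F(s_2,\sigma_2)$.
\item\label{it:valley} For each $t$, the function $F(\cdot,t)$ strictly decreases up to a point $r(t)\in[c_1-\mu,c_1]$ and strictly increases from there on. The continuous curve $r$ is the \emph{valley}.
\item\label{it:saddle} $F(r(t),t)$ is strictly increasing for $0\le t\le\sqrt{V/2}$.
\end{enumerate}

We have spelled out three conventions on which the proof in \cite[Appendix~E]{SRS15} relies. Monotonicity is strict. Condition~(\ref{it:valley}) holds on the whole range $c_1-\mu\le s\le c_2$ to which the symmetry refers. Finally, the valley is continuous. This is automatic when $F$ is continuous, and it cannot be dropped (Appendix~\ref{app:boundary}).

\subsection{Three cost functions}

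Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $G(s,t)=\E\,(tZ-s)^+$. The costs of SP-MED, SP-MWOP and SP-MOP are
\[
\Dev=\sum_j G(s_j,\sigma_j),\quad
\WOFP=1-\Phi\bigl(\min_j\Delta_j\bigr),\quad
\OFP=1-\prod_j\Phi(\Delta_j).
\]
They are continuous on the compact set of solutions, so optima exist. We will not need to know whether they satisfy the conditions above.

We use three facts about $G$. It is homogeneous: $G(\lambda s,\lambda t)=\lambda G(s,t)$ for $\lambda>0$. It is subadditive, since $(u+v)^+\le u^++v^+$. It is strictly increasing in $t>0$, since its derivative is $\E[Z;\,Z>s/t]=\phi(s/t)$. We also use one fact about $\WOFP$.

\begin{lemma}
\label{lem:equal}
In a solution that minimizes $\WOFP$, all margins are equal.
\end{lemma}

\begin{proof}
Suppose some bin has a margin above the minimum. Move to it a fraction $1-\theta$ of the contents of every other bin. The margin of a nonempty donor $j$ becomes $c_j/(\sqrt\theta\,\sigma_j)-\sqrt\theta\,\mu_j/\sigma_j>\Delta_j$. For $\theta<1$ close to $1$, the receiver stays above the old minimum. So the minimum increases. \qed
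\end{proof}

\section{The two bin case}

In this section $k=2$ and $c_1\le c_2$. In an unsorted solution both bins are nonempty, so $\sigma_1,\sigma_2>0$.

\subsection{The sorted path}

Pour the services gradually into bin~1 in increasing VMR order, keeping the remainder in bin~2. The solutions met along the way are sorted, and they form the \emph{bottom sorted path} of \cite{SRS15}. For $0\le t\le\sqrt V$, let $p(t)$ be the spare capacity of bin~1 at the moment its standard deviation is $t$. The function $p$ is continuous, and $p(0)=c_1$.

\begin{lemma}
\label{lem:path}
Every unsorted solution satisfies $p(\sigma_j)<s_j$ for both $j=1$ and $j=2$.
\end{lemma}

\begin{proof}
Let $y_i$ be the fraction of service $i$ that has been poured when $t=\sigma_j$, and let $\rho>0$ be the VMR of the last service poured. Then $y_i=1$ for VMRs below $\rho$, and $y_i=0$ for VMRs above $\rho$. Hence every term of
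\[
\sum_i\,(y_i-x_{ij})\bigl(\rho\mu^\ui-V^\ui\bigr)
\]
is nonnegative. The variances cancel, which leaves $\sum_i y_i\mu^\ui\ge\mu_j$. Therefore
\[
p(\sigma_j)=c_1-\sum_i y_i\mu^\ui\le c_j-\mu_j=s_j .
\]
Equality would force $c_j=c_1$, and $x_{ij}=y_i$ for every service whose VMR is not $\rho$. The solution would then be sorted, with bin $j$ first. \qed
\end{proof}

\subsection{The refilling step}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}\underline{\textit{Refilling an unsorted solution}}\end{center}
\begin{itemize}
\item Write $\{1,2\}=\{h,\ell\}$, where $\Delta_h\ge\Delta_\ell$.
\item Follow the sorted path up to the first $\tau$ with $p(\tau)=\Delta_h\tau$.
\item Output the solution at that point.
\end{itemize}
\end{minipage}}
\end{center}

We mark the quantities of the output with a prime.

\begin{lemma}
\label{lem:refill}
The stopping point exists and satisfies $0<\tau<\min\{\sigma_1,\sigma_2\}$. The output has $\Delta_1'=\Delta_h$. Moreover:
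\begin{itemize}
\item[(a)] $\Dev'<\Dev$.
\item[(b)] If $\Delta_h\ge0$, then $\Delta_2'\ge\Delta_\ell$, with equality only if $\Delta_h=\Delta_\ell=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $p(t)-\Delta_ht$ is positive at $0$. It is negative at both $\sigma_1$ and $\sigma_2$, because Lemma~\ref{lem:path} gives $p(\sigma_j)<s_j\le\Delta_h\sigma_j$. The intermediate value theorem now gives $\tau$, and $\Delta_1'=p(\tau)/\tau=\Delta_h$.

Put $d=\sigma_h-\tau>0$. The total spare capacity and the total variance are unchanged, so
\begin{align*}
s_2'&=s_\ell+\Delta_hd,\\
(\sigma_2')^2&=\sigma_\ell^2+\sigma_h^2-\tau^2=(\sigma_\ell+d)^2-2(\sigma_h-\tau)(\sigma_\ell-\tau).
\end{align*}
Thus $\sigma_2'=\sigma_\ell+e$ with $0<e<d$.

For (a), the monotonicity and subadditivity of $G$ give
\[
G(s_2',\sigma_2')<G(s_\ell+\Delta_hd,\,\sigma_\ell+d)\le G(s_\ell,\sigma_\ell)+G(\Delta_hd,d).
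\]
Add $G(\Delta_h\tau,\tau)$ to both sides. The left side becomes $\Dev'$. By homogeneity the right side becomes $G(s_\ell,\sigma_\ell)+G(s_h,\sigma_h)=\Dev$.

For (b), both claims follow from
\[
(\Delta_2'-\Delta_\ell)\,\sigma_2'=\Delta_hd-\Delta_\ell e=\Delta_h(d-e)+(\Delta_h-\Delta_\ell)\,e ,
\]
since $d-e$ and $e$ are positive. \qed
\end{proof}

\subsection{The sorting theorem}

\begin{theorem}
\label{thm:two}
Consider two bins, and services with positive means and variances. Let the cost be one of the following:
\begin{itemize}
\item $\Dev$;
\item $\WOFP$, with $c>\mu$;
\item $\OFP$, with $c\ge\mu$;
\item any function that satisfies conditions (\ref{it:sym})--(\ref{it:saddle}) of Section~\ref{sec:cost}.
\end{itemize}
Then every optimal fractional solution is sorted. In particular, its point $(\mu_1,V_1)$ lies on the bottom sorted path, after renaming the bins if necessary when $c_1=c_2$, and is attained by a solution that splits at most one service.
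\end{theorem}

\begin{proof}
Suppose an optimal solution is unsorted. We reach a contradiction for each cost.

\begin{description}
\item[SP-MED:] Refilling lowers the cost, by Lemma~\ref{lem:refill}(a).

\item[SP-MWOP:] The margins are equal by Lemma~\ref{lem:equal}, and positive since $c>\mu$. By Lemma~\ref{lem:refill}(b), refilling keeps one margin and raises the other. This gives an optimum with unequal margins, contrary to Lemma~\ref{lem:equal}.

\item[SP-MOP:] Since $c\ge\mu$, we have $\Delta_h\ge0$. By Lemma~\ref{lem:refill}(b), refilling raises $\Phi(\Delta_1)\Phi(\Delta_2)$ unless both margins are zero. In that case they remain zero, but now $\sigma_1'<\sigma_2'$. Move a fraction $\varepsilon$ of the contents of bin~1 to bin~2. At $\varepsilon=0$ the product has derivative $\frac12\phi(0)\,c_1(1/\sigma_1'-1/\sigma_2')>0$, so the cost again goes down.

\item[General costs:] Let $j$ be a bin with $\sigma_j^2\le V/2$. By condition~(\ref{it:sym}) the cost is $F(s_j,\sigma_j)$, and by Lemma~\ref{lem:path} we have $p(\sigma_j)<s_j$. If $p(\sigma_j)\ge r(\sigma_j)$, the solution at $t=\sigma_j$ on the sorted path is cheaper, by condition~(\ref{it:valley}). Otherwise, since $p(0)=c_1\ge r(0)$, there is a $t<\sigma_j$ with $p(t)=r(t)$. By conditions (\ref{it:saddle}) and (\ref{it:valley}), the solution there costs
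\[
F(r(t),t)<F(r(\sigma_j),\sigma_j)\le F(s_j,\sigma_j).
\]
\end{description}
Hence every optimal solution is sorted. \qed
\end{proof}

Appendix~\ref{app:k} extends the theorem to any number of bins.

\begin{thebibliography}{99}

\bibitem{SRS15}
Shabtai, G., Raz, D., Shavitt, Y.: Stochastic service placement. arXiv:1503.02413 (2015)

\bibitem{KRT00}
Kleinberg, J., Rabani, Y., Tardos, \'E.: Allocating bandwidth for bursty connections. SIAM Journal on Computing \textbf{30} (2000) 191--217

\bibitem{GI99}
Goel, A., Indyk, P.: Stochastic load balancing and related problems. In: FOCS (1999) 579--586

\bibitem{WMZ11}
Wang, M., Meng, X., Zhang, L.: Consolidating virtual machines with dynamic bandwidth demand in data centers. In: INFOCOM (2011) 71--75

\bibitem{BE12}
Breitgand, D., Epstein, A.: Improving consolidation of virtual machines with risk-aware bandwidth oversubscription in compute clouds. In: INFOCOM (2012) 2861--2865

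\bibitem{SRS18a}
Shabtai, G., Raz, D., Shavitt, Y.: Risk aware stochastic placement of cloud services: The case of two data centers. In: Algorithmic Aspects of Cloud Computing, Springer (2018)

\bibitem{SRS18b}
Shabtai, G., Raz, D., Shavitt, Y.: Risk aware stochastic placement of cloud services: The multiple data center case. In: Algorithmic Aspects of Cloud Computing, Springer (2018)

\bibitem{D57}
Dantzig, G.B.: Discrete-variable extremum problems. Operations Research \textbf{5} (1957) 266--288

\bibitem{NP33}
Neyman, J., Pearson, E.S.: On the problem of the most efficient tests of statistical hypotheses. Philosophical Transactions of the Royal Society A \textbf{231} (1933) 289--337

\bibitem{E79}
Eppen, G.D.: Effects of centralization on expected costs in a multi-location newsboy problem. Management Science \textbf{25} (1979) 498--501

\bibitem{CKMZ19}
Cohen, M.C., Keller, P.W., Mirrokni, V., Zadimoghaddam, M.: Overcommitment in cloud services: Bin packing with chance constraints. Management Science \textbf{65} (2019); arXiv:1705.09335

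\bibitem{Y22}
Yan, J., Lu, Y., Chen, L., Qin, S., Fang, Y., Lin, Q., Moscibroda, T., Rajmohan, S., Zhang, D.: Solving the batch stochastic bin packing problem in cloud: A chance-constrained optimization approach. arXiv:2207.11122 (2022)

\bibitem{COR85}
Chakravarty, A.K., Orlin, J.B., Rothblum, U.G.: Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. Operations Research \textbf{33} (1985) 820--834

\end{thebibliography}

\appendix

\section{The general case}
\label{app:k}

Like \cite{SRS15}, we treat $k$ bins two at a time. One point needs care that the reduction in \cite{SRS15} does not address: two bins may together be overloaded even though $c\ge\mu$. This requires an extra argument only for SP-MOP.

\begin{theorem}
\label{thm:k}
Consider $k$ bins, and services with positive means and variances. Let the cost be $\Dev$, or $\WOFP$ with $c>\mu$, or $\OFP$ with $c\ge\mu$, or any cost that satisfies condition~(\ref{it:pair}) and whose two bin problems satisfy conditions (\ref{it:sym})--(\ref{it:saddle}). Then every optimal fractional solution is sorted.
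\end{theorem}

\begin{proof}
It suffices to show that every two bins are sorted as a pair. Indeed, we may then number the nonempty bins by capacity, breaking ties by $V_j/\mu_j$, which is a weighted average of the VMRs in bin $j$. A pair can be sorted in the order opposite to this numbering only if all its services have the same VMR, and then it is sorted in both orders.

Suppose an optimum has an unsorted pair, and call its bins 1 and 2, with $c_1\le c_2$. Regard the portions they hold as the services of a two bin problem. The arguments for Theorem~\ref{thm:two} apply to this pair, with the other bins left alone. For general costs we use condition~(\ref{it:pair}), and for $\WOFP$ we apply Lemma~\ref{lem:equal} to all $k$ bins. For $\OFP$ the argument needs only $\Delta_h\ge0$. So the one remaining case is $\OFP$ with $\Delta_\ell\le\Delta_h<0$.

Here we stop the pouring on a parabola instead of a line. If $j$ is the bin of smaller variance in the pair, then $p(\sigma_j)<\Delta_h\sigma_j\le\Delta_h\sigma_j^2/\sigma_h$. Hence $p(\tau)=\Delta_h\tau^2/\sigma_h$ for some $0<\tau<\sigma_j$. Put $\lambda=1-\tau^2/\sigma_h^2$ and $\delta=\lambda\Delta_h^2>0$. The solution at $\tau$ has
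\[
\Delta_1'=-\sqrt{\Delta_h^2-\delta},\qquad
\Delta_2'=\frac{\Delta_\ell\sigma_\ell+\lambda\Delta_h\sigma_h}{\sqrt{\sigma_\ell^2+\lambda\sigma_h^2}}\ge-\sqrt{\Delta_\ell^2+\delta},
\]
by the Cauchy--Schwarz inequality. The function $f(x)=\ln\Phi(-\sqrt x)$ is strictly convex for $x>0$, because
\[
-\frac1{2f'(x)}=\frac{\sqrt x\;\Phi(-\sqrt x)}{\phi(\sqrt x)}=\int_0^\infty \exp\Bigl(-w-\frac{w^2}{2x}\Bigr)\,dw
\]
is positive and strictly increasing. Since $\Delta_h^2\le\Delta_\ell^2$, we get
\[
f(\Delta_h^2-\delta)+f(\Delta_\ell^2+\delta)>f(\Delta_h^2)+f(\Delta_\ell^2).
\]
So $\Phi(\Delta_1')\Phi(\Delta_2')>\Phi(\Delta_1)\Phi(\Delta_2)$, contrary to optimality. \qed
\end{proof}

\section{Boundary cases}
\label{app:boundary}

The proofs above do not depend on this appendix. We first show that three assumptions which we made explicit cannot be omitted.

\begin{description}
\item[Positive variances:] Take capacities $2$ and $3$, a constant demand $3$, and a normal demand $X$ with mean $1$. Putting $X$ in the smaller bin and the constant in the larger one is unsorted. Yet its expected deviation is $\E(X+3-5)^+$, the cost of a single bin of capacity $5$, which is a lower bound for every solution.

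\item[$c>\mu$ for SP-MWOP:] If $c=\mu$, some margin is always at most zero. So it is optimal to divide every service in proportion to the capacities. This is unsorted as soon as two VMRs differ.

\item[A continuous valley:] Let $c_1=c_2$, and use the coordinates $a=\mu_1/\mu$ and $b=V_1/V$. Take the cost $|a-m(b)|+\min\{b,1-b\}$, where $m$ equals $1$, $\frac12$ and $0$ on $[0,\frac14)$, $[\frac14,\frac34]$ and $(\frac34,1]$, respectively. It satisfies conditions (\ref{it:sym})--(\ref{it:saddle}) except for continuity. With the two services $(\frac34,\frac14)$ and $(\frac14,\frac34)$, the feasible point $(\frac12,\frac14)$ costs $\frac14$, while every sorted solution costs at least $\frac12$.
\end{description}

In the first two situations it is still enough to search among sorted solutions.

\begin{proposition}
Allow services of zero variance, and assume $V>0$ and $c\ge\mu$. Then each of $\Dev$, $\WOFP$ and $\OFP$ has a sorted optimum, for every $k$. For two bins and a cost satisfying conditions (\ref{it:sym})--(\ref{it:saddle}), every solution costs at least as much as some sorted solution.
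\end{proposition}

\begin{proof}
Replace $V^\ui$ by $V^\ui+\varepsilon\mu^\ui$ and $c_j$ by $c_j+\varepsilon$, and let $C_\varepsilon$ be the resulting cost. The set of sorted solutions is compact and does not depend on $\varepsilon$. By Theorem~\ref{thm:k}, $C_\varepsilon$ has a sorted minimizer $x^\varepsilon$ for each $\varepsilon>0$. Along some sequence $\varepsilon\to0$, these converge to a sorted solution $x$.

The function $G(s,t)$ is continuous. So is $\Pr[tZ>s]$, except at $(s,t)=(0,0)$, where it takes its least value $0$. Hence
\[
C_0(x)\le\liminf C_\varepsilon(x^\varepsilon)\le\lim C_\varepsilon(y)=C_0(y)
\]
for every solution $y$ that has no bin with $s_j=\sigma_j=0$. If $y$ has such bins, move a small fraction of their contents to a bin of positive variance. This changes $C_0(y)$ arbitrarily little, so $x$ is optimal.

For the last claim, the sorted path now begins with a segment on which $t=0$. Let $p(0)$ be the spare capacity at the end of this segment. Then $p(\sigma_j)\le s_j$, trivially if $\sigma_j=0$ and by the proof of Lemma~\ref{lem:path} otherwise. The argument for general costs in Theorem~\ref{thm:two} goes through with weak inequalities. The only change is that if $p(0)<r(0)\le c_1$, the path meets the valley on its initial segment. \qed
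\end{proof}

\end{document}
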